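# Exact Learning of Weighted Automata from Preference and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher who compares words reveals their order but not their values. The REMAP algorithm of Hsiung, Biswas and Chaudhuri learns such an order at a cost polynomial in the size of its Moore machine. That machine can be exponentially larger than a weighted automaton inducing the same order. We show that the smaller size suffices. Our algorithm, GAUGE, exactly identifies any total preorder with $K$ classes in time polynomial in $K$ and its *ordinal rank*, the least dimension of a real weighted automaton that induces it. The teacher never reveals a number, even with a counterexample. A robust version learns any bounded weighted automaton over a fixed horizon from an imprecise, possibly intransitive teacher of finite resolution, and correctly orders every pair of words with well-separated values. It covers the expected discounted returns of probabilistic reward machines. We also prove that computing ordinal rank is NP-hard. Under a standard cryptographic assumption, exact learning fails if $K$ is replaced by $\log K$, or if the teacher may merge pairs of adjacent values.

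## 1 Introduction

Angluin's $\mathrm{L}^*$ algorithm [2] learns a finite automaton in time polynomial in its number of states. Algorithms for weighted automata [7, 8] replace that number by the rank of a matrix, which can be exponentially smaller. For example, a weighted sum of $r$ automata with $q$ states each has rank at most $rq$, while its product machine may have $q^r$ states. The saving depends on a teacher who reports numbers, since the learner must solve linear equations in them.

Hsiung, Biswas and Chaudhuri [14] proposed learning from a teacher who says which of two words is better. Their algorithm REMAP fills an observation table with variables, unifies those the teacher declares equal, and asks a solver for values. It extends $\mathrm{L}^*$, and its cost is polynomial in the number of states. Its analysis assumes a consistent teacher who reveals the value of each counterexample. Its authors leave weaker feedback, inconsistency and more realistic preferences for future work.

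We ask whether the exponential saving of weighted automata survives when the teacher gives only comparisons. Equality of two table rows does not depend on the values assigned to the classes. Linear dependence does, and one misplaced value can raise the rank exponentially (Example 1). The learner must therefore find a numerical scale and an automaton together, and finding the best scale is NP-hard (Theorem 3).

GAUGE avoids that optimization. It allows each row of a basis to use its own scale, which turns the search into linear algebra. When no scale survives the resulting constraints, a short list of prefixes must contain one that the true basis lacks.

Our results are (a) exact identification in time polynomial in the ordinal rank and the number of classes, with no numerical feedback (Theorem 1); (b) a worst-case guarantee for real-valued targets and inconsistent teachers (Theorem 2); and (c) lower bounds that limit how far exact identification can be extended (Theorems 3 and 4).

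## 2 Background

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. For a word $w$, write $w_i$ for its $i$th letter, $w_{\le i}$ for its prefix of length $i$, and $w_{>i}$ for the rest.

***Weighted Automata.*** A weighted automaton of dimension $n$ consists of a row vector $\iota\in\mathbb R^n$, matrices $A_a\in\mathbb R^{n\times n}$ for $a\in\Sigma$, and a column vector $\tau$. It maps $a_1\cdots a_t$ to $\iota A_{a_1}\cdots A_{a_t}\tau$. The *rank* of $f:\Sigma^*\to\mathbb R$ is the rank of its Hankel matrix $(f(uz))_{u,z\in\Sigma^*}$. It equals the least dimension of a weighted automaton computing $f$ (see [7]).

The *cut rank* of $f:\Sigma^m\to\mathbb R$ is the largest rank among the matrices $(f(uz))_{u\in\Sigma^i,\,z\in\Sigma^{m-i}}$ for $0\le i\le m$.

***Preorders.*** A total preorder $\precsim$ on $\Sigma^*$ is a transitive relation under which any two words are comparable. Its *classes* are the maximal sets of mutually indifferent words. A *utility* for $\precsim$ is a function $f$ with $u\precsim v\iff f(u)\le f(v)$.

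**Definition 1 (Ordinal Rank).** The ordinal rank of a total preorder is the least rank of a utility for it.

Suppose a preorder has $K$ classes and ordinal rank $n$. For a utility of rank $n$, each Hankel row is determined by $n$ of its entries. The minimal Moore machine of the preorder therefore has between $n$ and $K^n$ states. So these are the same targets that REMAP learns, measured by a smaller parameter.

**Example 1.** For $x,y\in\{0,1\}^\ell$, let $f(xy)$ be the Hamming distance $d(x,y)$. Let $f=1/2$ on words of any other length. The induced preorder has $\ell+2$ classes. Its ordinal rank is $O(\ell^2)$, since $f$ is a linear combination of $\ell+1$ automata with $O(\ell)$ states.

The indicator of the lowest class contains a $2^\ell\times2^\ell$ identity matrix $I$. Hence the Moore machine has exponential size, and so does a weighted automaton with one output per class. Numbering the classes $0,1,2,\dots$ does not help. It gives the submatrix $(d(x,y)+1)-I$, whose rank is at least $2^\ell-2\ell-1$.

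## 3 Problem Statement

A *preference query* on words $u,v$ returns $u\succ v$, $v\succ u$, or indifference. We consider two teachers.

**Definition 2 (Exact Teacher).** The teacher answers preference queries according to a total preorder $\precsim$ on $\Sigma^*$. In an equivalence query, it accepts a hypothesis $h$ if $h$ is a utility for $\precsim$. Otherwise it returns a pair of words that $h$ compares incorrectly.

This is the order-respecting equivalence defined in [14], with no further feedback. The second teacher holds a real-valued function that may take exponentially many values, but perceives it imperfectly.

**Definition 3 (Imprecise Teacher).** Let $f:\Sigma^m\to[0,1]$.

- The teacher has *accuracy* $\eta$ if it answers $u\succ v$ whenever $f(u)>f(v)+\eta$.
- It has *resolution* $K$ if, among any $K+1$ words, it is indifferent between some two.
- In a *$\delta$-equivalence query* on $h$, it returns a pair with $f(u)>f(v)+\delta$ and $h(u)\le h(v)$. It accepts if there is no such pair.

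Within these limits the answers may be adversarial. Indifference need not be transitive, and strict preferences may form cycles. The learner asks about each pair only once. One example is Luce's semiorder [18], in which $u$ and $v$ are indifferent exactly when $|f(u)-f(v)|\le\eta$. Its resolution is at most $1+1/\eta$. Section 6 treats noisy choices.

## 4 The GAUGE Algorithm

GAUGE runs in phases. During a phase it fixes a collection $S$ of words and searches for a numerical scale. A phase that fails enlarges $S$. We first describe the labels shared by both versions (Section 4.1), then the exact version (Sections 4.2–4.3), and then the robust version (Sections 4.4–4.5).

### 4.1 Labels and Scales

The learner keeps a *ruler* $r_1,\dots,r_k$ of words, no two of them indifferent. It starts with one arbitrary word. The ruler is sorted by increasing number of wins against other ruler words.

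To *label* a word $w$, the learner compares it with the ruler and sets $g(w)$ to the first $j$ such that $w$ equals or is indifferent to $r_j$. If there is no such $j$, then $w$ joins the ruler, the labels are recomputed as needed, and the current phase restarts with the same $S$. For either teacher $k\le K$, so there are fewer than $K$ restarts. Below, words are labeled whenever their labels are needed.

With an exact teacher, the labels number the known classes in increasing order. They play the role of REMAP's unified variables. A *scale* is a strictly increasing vector $c\in\mathbb R^k$. It gives $w$ the value $c_{g(w)}$.

### 4.2 Making a Hypothesis

Fix a scale $c$ and put $\varphi(w)=c_{g(w)}$. Let $X,Y$ be sets of words such that $H=(\varphi(xy))_{x\in X,y\in Y}$ is invertible. Define
$$H_a=(\varphi(xay))_{x\in X,y\in Y},\qquad \mathrm{row}(u)=(\varphi(uy))_{y\in Y},\qquad \mathrm{col}(z)=(\varphi(xz))_{x\in X}.$$
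The hypothesis is the weighted automaton of dimension $|X|$ given by
$$h_{X,Y}(a_1\cdots a_t)=\mathrm{row}(\varepsilon)\,(H^{-1}H_{a_1})\cdots(H^{-1}H_{a_t})\,H^{-1}\mathrm{col}(\varepsilon).$$
For empty $X,Y$ it is the zero function. The following step is standard in weighted automata learning [7].

**Lemma 1.** If $h_{X,Y}(w)\ne\varphi(w)$, then for some prefix $u$ of $w$ and some $z\in\{\varepsilon\}\cup\Sigma Y$, adding $u$ to $X$ and $z$ to $Y$ gives a larger invertible matrix.

*Proof.* By the Schur complement formula, the enlarged matrix is singular exactly when $\varphi(uz)=\mathrm{row}(u)H^{-1}\mathrm{col}(z)$. Suppose this holds for all the stated $u,z$. Then $\mathrm{row}(ua)=\mathrm{row}(u)H^{-1}H_a$ along $w$, and $\varphi(w)=\mathrm{row}(w)H^{-1}\mathrm{col}(\varepsilon)$. Hence $\varphi(w)=h_{X,Y}(w)$. ∎

Since $c$ is increasing, $\varphi$ compares labeled words correctly. Every counterexample pair therefore contains a word to which Lemma 1 applies.

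### 4.3 Exact GAUGE

For a set $S$ of prefixes, define the *lifted span*
$$V(S,Y)=\operatorname{span}\big\{(\mathbf 1[g(sy)=j])_{y\in Y}\;:\;s\in S,\ 1\le j\le k\big\}.$$
It contains the row of every $s\in S$ under every scale, and its dimension is at most $k|S|$. The lifted span does not depend on the scale. Asking the row of a prefix $u$ to lie in it is therefore a linear condition on the scale.

**Algorithm 1 (Exact GAUGE).** Start with $S=\emptyset$ and repeat the following phase.

1. Set $\mathcal C=\mathbb R^k$ and $\Omega=\emptyset$.
2. While $\mathcal C$ contains a scale:
   - (a) Find a rational scale $c\in\mathcal C$ by linear programming. Set $X=Y=\emptyset$.
   - (b) While $|X|\le k|S|$, submit $h_{X,Y}$. Return it if it is accepted. Otherwise enlarge $X,Y$ by Lemma 1.
   - (c) Choose $u\in X$ with $\mathrm{row}(u)\notin V(S,Y)$. Add $u$ to $\Omega$, and replace $\mathcal C$ by
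   $$\{c'\in\mathcal C:(c'_{g(uy)})_{y\in Y}\in V(S,Y)\}.$$
3. Add all of $\Omega$ to $S$.

### 4.4 Scoring by Linear Programming

With an imprecise teacher, labels determine values only approximately, and a product of estimated matrices can amplify the error exponentially. The robust version instead scores each word by a linear program.

Let $\theta(w)\in\{0,1\}^k$ have coordinates $\theta_j(w)=\mathbf 1[g(w)\ge j]$. We now describe a scale by its increments $\lambda\in\mathbb R_{\ge0}^k$, allowing zeros. The value of $w$ is $\langle\lambda,\theta(w)\rangle$.

Here $S$ is a list of words of length $m$. For $i\ge1$, let $S_i$ list their prefixes of length $i$, with repetitions, and let $S_0=(\varepsilon)$. A *state* $x_i$ at position $i$ consists of one vector $x_{i,s}\in\mathbb R^k$ for each $s\in S_i$. It represents the function
$$x_i(z)=\sum_{s\in S_i}\langle x_{i,s},\theta(sz)\rangle,\qquad z\in\Sigma^{m-i}.$$

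The learner keeps sets of test suffixes $E_{i,a}\subseteq\Sigma^{m-i}$ and a tolerance $\sigma$. A *$\lambda$-run* on $w$ is a sequence of states $x_0,\dots,x_m$ satisfying
$$|(x_{i,s})_j|\le\lambda_j\quad\text{for all }i,s,j,\tag{1}$$
$$|x_i(z)-x_{i-1}(w_iz)|\le\sigma\quad\text{for all }1\le i\le m\text{ and }z\in E_{i,w_i}.\tag{2}$$

The score $h_\lambda(w)$ is the maximum of $x_m(\varepsilon)$ over all $\lambda$-runs on $w$. This program is bounded, and the zero run is feasible. Its coefficients are labels of words built from $S$ and the test sets. Once those labels are stored, $h_\lambda$ can be evaluated on any word without queries.

The scale appears only on the right-hand sides of the constraints. For a word $u$, a basic optimal dual solution therefore gives $y\in\mathbb R^k_{\ge0}$ and $y_0\ge0$ such that
$$h_\lambda(u)=\langle y,\lambda\rangle+y_0,\qquad h_\mu(u)\le\langle y,\mu\rangle+y_0\quad\text{for all }\mu\ge0.\tag{3}$$

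### 4.5 Robust GAUGE

Given a bound $n\ge1$ on the cut rank, and given $m$, $\delta$ and $\eta$, set
$$D=4mn\log_2(2n/\eta),\qquad J=\lceil10D/\delta\rceil,\qquad\sigma=8J\eta.$$
For a ruler of size $k$, set
$$\Gamma=16Jk/\delta,\qquad\beta=\delta/(16\Gamma),\qquad T=\lceil\beta^{-2}\ln(k+1)\rceil.$$

**Algorithm 2 (Robust GAUGE).** Start with $S$ empty and repeat the following phase.

1. Set weights $\omega_0=\dots=\omega_k=1$.
2. For rounds $t=1,\dots,T$:
   - (a) Set $\lambda_j=\delta/(8k)+\omega_j/(\omega_0+\dots+\omega_k)$ for $1\le j\le k$. Empty all test sets.
   - (b) Submit $h_\lambda$. Return it if it is accepted. Otherwise receive $(u,v)$.
   - (c) If $h_\lambda(v)>\langle\lambda,\theta(v)\rangle+\delta/4$, take an optimal run on $v$. Find $i$ such that $z=v_{>i}$ satisfies $x_i(z)-x_{i-1}(v_iz)>\delta/(4m)$. Add $z$ to $E_{i,v_i}$ and go back to (b).
   - (d) Otherwise compute $(y,y_0)$ for $u$ as in (3). Multiply $\omega_j$ by $1+\beta(y_j-\theta_j(v))/\Gamma$ for $1\le j\le k$. Record $u^{(t)}=u$.
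3. Append $u^{(t)}$ to $S$ for a uniformly random $t$. If $|S|=J$, empty $S$.

The index in step (c) exists. The $m$ differences sum to $h_\lambda(v)-x_0(v)$, and (1) gives $x_0(v)\le\langle\lambda,\theta(v)\rangle$.

## 5 Theoretical Guarantees of GAUGE

We prove the exact guarantee here. For the remaining theorems we give sketches, with full proofs in the Appendix. Running times count bit operations, even when the target has irrational weights.

**Theorem 1 (Exact Identification).** Let $\precsim$ be a total preorder on $\Sigma^*$ with $K$ classes and ordinal rank $n$, both unknown to the learner. Exact GAUGE returns a rational weighted automaton of dimension at most $nK^2$ that is a utility for $\precsim$. It is deterministic and makes at most $(n+K)K(nK^2+1)$ equivalence queries. Its running time is polynomial in $n$, $K$, $|\Sigma|$ and the length $m$ of the longest counterexample.

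*Proof.* Fix a utility $f$ of rank $n$. In any phase, the vector $c^*_j=f(r_j)$ is a scale, and $f(w)=c^*_{g(w)}$ for every labeled word.

*Each phase is short.* At step 2(c), the rows of $H$ are independent and there are more than $k|S|$ of them. One of them therefore lies outside $V(S,Y)$. The update removes $c$ from the subspace $\mathcal C$, so it lowers $\dim\mathcal C$. Thus a phase tries at most $K$ scales, and $|\Omega|\le K$.

*Few phases are completed.* Let $R(S)$ be the span of the functions $z\mapsto f(sz)$ on $\Sigma^*$, for $s\in S$. Suppose a phase reaches step 3. Then $\mathcal C$ contains no scale, so some update removed $c^*$. For the prefix $u$ and the set $Y$ of that update,
$$(f(uy))_{y\in Y}\notin V(S,Y).$$
On the other hand, every $s\in S$ satisfies
$$(f(sy))_{y\in Y}=\sum_j c_j^*\,(\mathbf 1[g(sy)=j])_{y\in Y}\in V(S,Y).$$
Hence $z\mapsto f(uz)$ is not in $R(S)$. Since $u\in\Omega$, step 3 increases $\dim R(S)$. This dimension is at most $n$, so at most $n$ phases are completed, and $|S|\le nK$ throughout.

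*Cost.* Counting restarts and the final phase, there are at most $n+K$ phases. Each scale receives at most $nK^2+1$ equivalence queries, on hypotheses of dimension at most $nK^2$. The algorithm therefore stops, and it stops only when the teacher accepts.

Words in $X$ and $S$ have length at most $m$, and words in $Y$ have length at most $nK^2$. The subspace $\mathcal C$ is defined by linear equations obtained from $0/1$ matrices of polynomial size. It contains a scale exactly when the inequalities $c_{j+1}\ge c_j+1$ are feasible in it, and then it contains a rational scale of polynomial bit length. The remaining work is labeling and rational linear algebra of polynomial size. ∎

The algorithm need not find $c^*$, and it never determines which member of $\Omega$ was useful. It finds a scale under which a small automaton is accepted.

**Theorem 2 (Imprecise Teachers).** There is an absolute constant $C$ with the following property. Let $f:\Sigma^m\to[0,1]$ have cut rank at most $n$, where $m,n\ge1$. Let $0<\delta\le1$ be rational, and set
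$$\eta=\frac1C\Big(\frac{\delta}{mn}\Big)^6.$$
With any teacher of accuracy $\eta$ and resolution $K$, Robust GAUGE halts in expected time polynomial in $n$, $m$, $|\Sigma|$, $K$, $1/\delta$ and the bit length of $\delta$. Its output $h$ can be evaluated in polynomial time without queries, and
$$f(u)>f(v)+\delta\ \Longrightarrow\ h(u)>h(v)\qquad\text{for all }u,v\in\Sigma^m.$$

*Proof (Sketch).* Constraint (1) makes each discrepancy in (2) a sum of at most $2J$ functions that are Lipschitz in the current scale. Rounding the scale to multiples of $\eta$ costs $O(J\eta)$ and leaves $O(J/\eta)$ features. Extrapolating from the test suffixes amplifies errors by about the square root of the number of features. The amplified error thus tends to zero with $\eta$, which bounds the repetitions of step (c).

Each round then ends with an affine function that is small at the current scale. That function is large at the true scale unless $S$ fails to span some prefix of $u$. The regret bound for the weights forces this failure in at least a $\delta/5$ fraction of the rounds. The random choice in step 3 therefore makes progress while keeping $|S|$ independent of $K$. ∎

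Independence from $K$ matters here. A teacher of accuracy $\eta$ may need resolution $1/\eta$, so the required accuracy cannot be allowed to shrink like $1/K$.

REMAP returns a minimal Moore machine, whereas Theorem 1 allows a factor $K^2$ in the dimension. Minimality is intractable in our setting.

**Theorem 3 (Minimality).** Given a Moore machine with totally ordered outputs and an integer $n$, deciding whether its preorder has ordinal rank at most $n$ is hard for the existential theory of the reals. In particular, it is NP-hard.

*Proof (Sketch).* A small matrix of class labels can be made to drop rank exactly when the scale satisfies a given addition or multiplication. Such equations are hard to solve even when the order of the unknowns is given. ∎

**Theorem 4 (Limits of Exact Identification).** Assume that pseudorandom functions computable in $\mathrm{NC}^1$ exist. Then no learner with preference and equivalence queries can do either of the following, even with randomization and arbitrary hypotheses that can be evaluated in polynomial time.

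- (a) Identify every preorder with $K$ classes and ordinal rank $n$ in time polynomial in $n$, $\log K$, $|\Sigma|$ and $m$.
- (b) Identify, in time polynomial in $n$, $K$, $|\Sigma|$ and $m$, every preorder obtained from a $K$-valued function of rank $n$ by merging disjoint pairs of adjacent values.

*Proof (Sketch).* A small automaton can evaluate the pseudorandom function on repeated copies of its input. In each case, a low-rank penalty hides the automaton's output whenever the copies disagree. ∎

Such functions exist under the decisional Diffie–Hellman or factoring assumption [19]. Part (b) explains why Theorem 2 has a margin: with an imprecise teacher, reproducing every answer is hard.

## 6 Learning Reward Machines from Preferences

***Weighted Rules.*** Suppose a task has $r$ rules, each a regular language $L_j$ accepted by a deterministic automaton with at most $q$ states. The teacher ranks words by $\sum_jb_j\mathbf 1[w\in L_j]$, with unknown weights $b_j\in\{1,\dots,W\}$. This function has rank at most $rq$ and takes at most $rW+1$ values. Theorem 1 gives the following.

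**Corollary 1.** Such preferences are exactly learnable in time polynomial in $r$, $q$, $W$, $|\Sigma|$ and the counterexample length.

The Moore machine that REMAP would build can have exponentially many states. Given one word that obeys all the rules, the learned utility also decides $\bigcap_jL_j$. In contrast, intersections of automata are cryptographically hard to learn from membership and equivalence queries [3].

***Probabilistic Reward Machines.*** Consider a machine with $q$ hidden states, initial distribution $\iota$, stochastic transition matrices $P_a$, expected rewards $R_a\in[0,1]^q$ and discount $\gamma\in[0,1]$. Its normalized expected return on an episode of length $m$ is
$$f(w)=\frac1m\sum_{i=1}^m\gamma^{i-1}\iota P_{w_1}\cdots P_{w_{i-1}}R_{w_i}.$$
At any cut, $f(uz)$ is a function of $u$ plus an inner product of two $q$-dimensional vectors, one depending on $u$ and one on $z$. The cut rank is thus at most $q+1$. For a convex combination of $r$ machines, each with its own discount, it is at most $rq+1$.

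**Corollary 2.** Theorem 2 applies to any such combination with $n=rq+1$. The learner need not know the rewards, transition probabilities, discounts or mixing weights.

***Noisy Choices.*** Suppose the teacher never reports indifference and answers independently at random. Assume that, for a known $B\ge2$ and whenever $\Delta=f(u)-f(v)\ge0$,
$$\Delta/B\ \le\ \Pr[u\text{ is chosen}]-\tfrac12\ \le\ B\Delta.$$
The probability may otherwise depend on the pair in any way.

Repeat each query to estimate its bias within $\zeta=\eta/(3B)$. Report a strict preference only if the estimate exceeds $2\zeta$ in absolute value. By Hoeffding's inequality, $O(\zeta^{-2}\log(2j/p))$ repetitions of the $j$th query make all estimates accurate with probability at least $1-p$. On that event, indifference implies $|\Delta|\le\eta$, and a strict answer is correct and implies $|\Delta|>\zeta/B$. The simulated teacher then has accuracy $\eta$ and resolution at most $1+3B^2/\eta$, so it can answer the preference queries in Theorem 2.

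## 7 Related Work

***Automata from Preferences.*** The closest work is REMAP [14], whose targets and notion of order-respecting equivalence we adopt. Its successor QUINTIC [15] handles sums, discounted sums and products on deterministic automata. It obtains termination and minimality through a complete backtracking search, for which we know of no polynomial bound. Shah et al. [23] combine preference queries with membership queries. Rahmani and Fu [21] learn preference automata from a given sample of comparisons. These methods all build deterministic automata.

***Weighted Automata.*** Bergadano and Varricchio [8] and Beimel et al. [7] learn weighted automata from exact values. Recent solver-based work [12] also assumes value queries. Liu and Moitra [17] and Golowich, Liu and Shetty [13] learn low-rank sequence distributions from conditional samples and from logits, respectively. From these two papers we take the idea of solving a convex program at prediction time to keep errors from compounding. The linear program over a growing set of test suffixes is closest to [13]. In all these settings, the oracle fixes the numerical scale.

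***Unknown Scales.*** Kane et al. [16] use comparisons to learn halfspaces over known feature vectors. Here the features of prefixes and suffixes are unknown. Giving each variable its own transformation is an idea from additive regression [9]. Choosing a scale of least rank is a constrained MinRank problem [10]. Adding a short list that must contain a missing basis element resembles Clarkson's method for linear programming [11].

***Other Tools.*** We use barycentric spanners [5], multiplicative weights [4], and the elliptical potential argument as applied to eluder dimension [22]. The accuracy condition follows Ajtai et al. [1]. Theorem 4 combines the repeated-input reduction of Pitt and Warmuth [20] with the idea of making ill-formed queries uninformative [3].

## 8 Conclusion

Preferences with finitely many classes can be learned exactly in time polynomial in the number of classes and the dimension of their smallest weighted automaton. No numerical feedback is needed. For real-valued targets, a teacher with limited discrimination suffices to order all well-separated pairs.

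The polynomials are large and we have not optimized them. The robust hypothesis is a linear program rather than an automaton. Theorem 2 also gives no polynomial bound for a teacher who strictly orders exponentially many nearly tied words. We leave open whether its dependence on the resolution can be removed while keeping the guarantee for all pairs.

## References

1. M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms*, 2016.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 1987.
3. D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS*, 1995.
4. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
5. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
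6. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
7. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.
8. F. Bergadano, S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Comput.*, 1996.
9. L. Breiman, J. Friedman. Estimating optimal transformations for multiple regression and correlation. *JASA*, 1985.
10. J. Buss, G. Frandsen, J. Shallit. The computational complexity of some problems of linear algebra. *JCSS*, 1999.
11. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
12. T. Ferreira, K. Batz, A. Silva. SMT-based active learning of weighted automata. arXiv:2605.07758.
13. N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.
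14. E. Hsiung, J. Biswas, S. Chaudhuri. Automata learning from preference and equivalence queries. arXiv:2308.09301.
15. E. Hsiung, S. Chaudhuri, J. Biswas. Learning quantitative automata modulo theories. arXiv:2411.10601.
16. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
17. A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.
18. R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 1956.
19. M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.
20. L. Pitt, M. Warmuth. Prediction-preserving reducibility. *JCSS*, 1990.
21. H. Rahmani, J. Fu. Automata learning of preferences over temporal logic formulas from pairwise comparisons. arXiv:2505.18030.
22. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
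23. A. Shah, M. Vazquez-Chanlatte, S. Junges, S. Seshia. Learning formal specifications from membership and preference queries. arXiv:2307.10434.
24. P. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.

## A Technical Appendix

### A.1 Proof of Theorem 2

Put $N=(24J/\eta)\log_2(7J\eta^{-3/2})$. We choose $C$ so that
$$14J\eta\sqrt{N+1}\le\frac{\delta}{4m}.\tag{4}$$
To see that this is possible, let $Q=mn/\delta$, so that $1\le Q\le\eta^{-1/6}$. Then $J=O(Q\log(1/\eta))$ and $N=O(J\eta^{-1}\log(1/\eta))$. The left side of (4), multiplied by $m/\delta$, is
$$O\big(Q^{5/2}\eta^{1/2}\log^2(1/\eta)\big)=O\big(\eta^{1/12}\log^2(1/\eta)\big).$$
Since $\eta\le1/C$, this is below $1/4$ for a large enough absolute constant $C$.

**Lemma 2 (The True Scale).** For every ruler there is $\lambda^*\ge0$ with $\|\lambda^*\|_1\le1$ such that $|f(w)-\langle\lambda^*,\theta(w)\rangle|\le3\eta$ for all labeled words $w$.

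*Proof.* Let $r,r'$ be ruler words with $f(r)>f(r')+2\eta$. Every word that $r'$ beats has value at most $f(r')+\eta$, so $r$ beats it too. Also $r$ beats $r'$. Thus $r$ has more wins than $r'$. It follows that $f(r_l)\le f(r_j)+2\eta$ whenever $l\le j$.

Let $c_j^*=\max_{l\le j}f(r_l)$ and $c^*_0=0$, and put $\lambda^*_j=c^*_j-c^*_{j-1}$. Then $|c_j^*-f(r_j)|\le2\eta$. A word $w$ with label $j$ has $|f(w)-f(r_j)|\le\eta$ and $\langle\lambda^*,\theta(w)\rangle=c_j^*$. ∎

Call a vector $v$ *$\nu$-spanned* by $v_1,\dots,v_t$ if $v=\sum_sa_sv_s+e$ with $\|a\|_2\le1$ and $\|e\|_2\le\nu$.

**Lemma 3 (Elliptical Potential).** Let $0<\nu\le B$. A sequence of vectors in $\mathbb R^d$ of norm at most $B$, none $\nu$-spanned by its predecessors, has length at most $4d\log_2(2B/\nu)$.

*Proof.* Let $A_t=\nu^2I+\sum_{s\le t}v_sv_s^\top$. For a vector $v$, put $\xi=A_t^{-1}v$. Then
$$v=\nu^2\xi+\sum_{s\le t}\langle v_s,\xi\rangle v_s,\qquad v^\top A_t^{-1}v=\nu^2\|\xi\|_2^2+\sum_{s\le t}\langle v_s,\xi\rangle^2.$$
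So $v$ is $\nu$-spanned whenever $v^\top A_t^{-1}v\le1$. Since $\det(A_t+vv^\top)=(1+v^\top A_t^{-1}v)\det A_t$, each vector of the sequence at least doubles the determinant.

Write the length as $xd$. Bounding the final determinant by its trace gives
$$2^x\le1+x(B/\nu)^2\le(1+x)(B/\nu)^2\le2^{1+x/2}(B/\nu)^2.$$
Hence $x\le4\log_2(2B/\nu)$. ∎

At each cut, choose from the columns of $(f(uz))$ a basis of the column space with maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. After padding with zeros, we have
$$f(uz)=\langle\alpha(u),\xi(z)\rangle,\qquad\alpha(u)\in[0,1]^n,\quad\xi(z)\in[-1,1]^n.$$
Say that $S$ *covers* $w$ if, for every $1\le i\le m$, the vector $\alpha(w_{\le i})$ is $(\eta/\sqrt n)$-spanned by $(\alpha(s))_{s\in S_i}$. This notion is used only in the analysis and does not depend on the ruler.

**Lemma 4 (Covered Words).**

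- (a) Between successive times that $S$ is empty, at most $D$ words are appended that $S$ did not already cover.
- (b) If $S$ covers $w$, then $h_{\lambda^*}(w)\ge f(w)-4J\eta$, whatever the test sets are.

*Proof.* (a) Charge each such word to a cut at which it is not spanned. By Lemma 3 with $B=\sqrt n$, each of the $m$ cuts is charged at most $4n\log_2(2n/\eta)$ times.

(b) Coverage gives coefficients $a_{i,s}\in[-1,1]$ with
$$\Big|f(w_{\le i}z)-\sum_{s\in S_i}a_{i,s}f(sz)\Big|\le\eta\quad\text{for all }z\in\Sigma^{m-i}.$$
For $i=0$, take $a_{0,\varepsilon}=1$. Set $x_{i,s}=a_{i,s}\lambda^*$, which satisfies (1) for $\lambda^*$. By Lemma 2,
$$|x_i(z)-f(w_{\le i}z)|\le3J\eta+\eta\le4J\eta$$
whenever the words involved are labeled. Both $x_i(z)$ and $x_{i-1}(w_iz)$ are therefore within $4J\eta$ of $f(w_{\le i}z)$, so (2) holds. Finally, $x_m(\varepsilon)\ge f(w)-4J\eta$. ∎

**Lemma 5 (Rounds End).** During one round, each test set receives at most $N$ suffixes.

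*Proof.* Within a round, $\lambda$, $S$ and the ruler are fixed. Put $c_j=\lambda_1+\dots+\lambda_j\le2$. Fix $i$ and $a$, and let $z_1,z_2,\dots$ be the suffixes added to $E_{i,a}$. For the run that caused $z_t$ to be added, define $\rho_t(z)=x_i(z)-x_{i-1}(az)$. Then
$$|\rho_t(z_s)|\le8J\eta\quad(s<t),\qquad\rho_t(z_t)>\frac{\delta}{4m}.\tag{5}$$

Let $P$ list the words of $S_i$ and of $S_{i-1}a$, so $|P|\le2J$. By the definition of a state,
$$\rho_t(z)=\sum_{p\in P}\rho_{t,p}(g(pz)),$$
where $\rho_{t,p}(j)$ is, up to sign, the sum of the first $j$ coordinates of a vector bounded as in (1). Thus
$$|\rho_{t,p}(j)|\le2,\qquad|\rho_{t,p}(j)-\rho_{t,p}(l)|\le|c_j-c_l|.$$

Place label $j$ in bucket $\lfloor c_j/\eta\rfloor$. There are at most $3/\eta$ buckets. Let $\Phi(z)$ be the $0/1$ vector that records, for each $p\in P$, the bucket of $g(pz)$. Its dimension is at most $d=6J/\eta$, and its norm is at most $\sqrt{2J}$.

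Replace $\rho_{t,p}$ on each bucket by its value at one label of that bucket, using zero for empty buckets. This gives a vector $\bar\rho_t$ with
$$|\rho_t(z)-\langle\bar\rho_t,\Phi(z)\rangle|\le2J\eta,\qquad\|\bar\rho_t\|_2\le2\sqrt d.$$

Suppose more than $N$ suffixes are added. Apply Lemma 3 with $B=\sqrt{2J}$ and $\nu=\eta/\sqrt d$, noting that $2B/\nu\le7J\eta^{-3/2}$. For some $t\le N+1$, the vector $\Phi(z_t)$ is $\nu$-spanned by its predecessors. The coefficients have $\ell_1$ norm at most $\sqrt{t-1}$. By (5), $|\langle\bar\rho_t,\Phi(z_s)\rangle|\le10J\eta$ for $s<t$. Therefore
$$\rho_t(z_t)\le2J\eta+10J\eta\sqrt{t-1}+2\eta\le14J\eta\sqrt{N+1}.$$
By (4), this contradicts (5). ∎

We use the following guarantee for multiplicative weights [4]. Suppose $k+1$ experts start with equal weights and receive gains in $[-1,1]$. After each round, each weight is multiplied by $1+\beta\cdot\text{gain}$, where $0<\beta\le1/2$. Then over $T$ rounds, the total gain of the normalized weights is at least that of any fixed mixture of experts, minus $\beta T+\beta^{-1}\ln(k+1)$.

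**Lemma 6 (Phases Make Progress).** If a phase completes all $T$ rounds, then $S$ fails to cover at least a $\delta/5$ fraction of the words $u^{(1)},\dots,u^{(T)}$.

*Proof.* Let round $t$ use the scale $\lambda^{(t)}$ and end with the pair $(u,v)$ and the dual solution $(y,y_0)$. Define the affine function
$$G_t(\mu)=\langle y-\theta(v),\mu\rangle+y_0.$$

*At the current scale.* The pair is a counterexample, and step (c) did not apply. So
$$h_{\lambda^{(t)}}(u)\le h_{\lambda^{(t)}}(v)\le\langle\lambda^{(t)},\theta(v)\rangle+\delta/4.$$
By (3), $G_t(\lambda^{(t)})\le\delta/4$.

*At the true scale.* We always have $G_t(\lambda^*)\ge-1$, because $y,y_0\ge0$ and $\|\lambda^*\|_1\le1$. If $S$ covers $u$, then (3) and Lemmas 2 and 4 give
$$G_t(\lambda^*)\ge f(u)-4J\eta-f(v)-3\eta>\delta-7J\eta\ge\frac{7\delta}8,$$
where the last step uses (4).

*Regret.* By (1), $h_{\lambda^{(t)}}(u)\le2J$. Since $\lambda^{(t)}_j\ge\delta/(8k)$, equation (3) implies $0\le y_j\le\Gamma$. The gains $(y_j-\theta_j(v))/\Gamma$ thus lie in $[-1,1]$. Expert $0$ has gain zero.

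Compare with the mixture that puts weight $\lambda_j^*$ on expert $j\ge1$ and the rest on expert $0$. It corresponds to the scale $\mu^*$ with $\mu^*_j=\lambda^*_j+\delta/(8k)$. The regret bound gives
$$\frac1T\sum_tG_t(\mu^*)\le\frac1T\sum_tG_t(\lambda^{(t)})+2\beta\Gamma\le\frac\delta4+\frac\delta8.$$
Also $G_t(\mu^*)\ge G_t(\lambda^*)-\delta/8$, since $y\ge0$ and $\theta_j(v)\le1$. The average of $G_t(\lambda^*)$ is therefore at most $\delta/2$.

Let $q$ be the fraction of rounds whose word is not covered. Then $(1-q)\,7\delta/8-q\le\delta/2$. Since $\delta\le1$, this gives $q\ge\delta/5$. ∎

*Proof of Theorem 2.* Call the period between successive resets of $S$ an *attempt*. By Lemma 6, each completed phase appends an uncovered word with conditional probability at least $\delta/5$, whatever the teacher has done so far. By Lemma 4(a), an attempt appends at most $D$ such words. The expected number of completed phases in an attempt is thus at most $5D/\delta\le J/2$. By Markov's inequality, each attempt reaches $|S|=J$ with conditional probability at most $1/2$.

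There are fewer than $K$ ruler restarts in total, so the expected number of phases is at most $2J+K$. By Lemma 5, each phase makes at most $T(m|\Sigma|N+1)$ equivalence queries. Between queries, the learner labels polynomially many words and solves linear programs of polynomial size.

The dual feasible region does not depend on $\lambda$. Its basic solutions therefore have bit length bounded by a fixed polynomial. Each weight is a product of at most $T$ factors formed from these solutions, so all numbers have polynomial length.

The algorithm halts only when the teacher accepts, and acceptance is the stated guarantee. ∎

### A.2 Proof of Theorem 3

Shor [24] showed that the following problem is hard for the existential theory of the reals. Given equations of the forms $c_i+c_j=c_l$ and $c_ic_j=c_l$, decide whether they have a real solution with $1=c_1<c_2<\dots<c_k$.

Add a symbol $c_0$ below all the others. For each addition and each multiplication, respectively, form the symbolic block
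$$\begin{pmatrix}c_1&c_0&c_i\\c_0&c_1&c_j\\c_1&c_1&c_l\end{pmatrix},\qquad\begin{pmatrix}c_1&c_i\\c_j&c_l\end{pmatrix}.$$
Also form a $1\times1$ block $(c_j)$ for each $j\ge1$, so that every symbol occurs.

Call an increasing assignment *normalized* if $c_0=0$ and $c_1=1$. Under such an assignment, the displayed blocks have rank at least $2$ and $1$, respectively, with equality exactly when their equations hold. The $1\times1$ blocks have rank $1$. Let $\rho$ be the sum of these lower bounds over all blocks.

Let $M$ have two copies of every block on its diagonal and $c_0$ elsewhere. Take one letter for each row of $M$ and one for each column. Give a row letter followed by a column letter the class of that entry, and give every other word class $0$. A Moore machine of polynomial size computes these classes.

A normalized utility vanishes outside words of length two. Its Hankel matrix splits into three blocks according to prefix length, so its rank is $\operatorname{rank}M+2$. This equals $2\rho+2$ if the assignment solves the equations, and is at least $2\rho+4$ otherwise.

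Every utility is a positive multiple of a normalized one plus a constant, and adding a constant changes the rank by at most one. Hence the ordinal rank is at most $2\rho+2$ exactly when the equations have an ordered solution. ∎

### A.3 Proof of Theorem 4

Let $F_s:\{0,1\}^\kappa\to\{0,1\}$ be a pseudorandom function family in $\mathrm{NC}^1$. By Barrington's theorem [6], each $F_s$ has a width-five branching program of some fixed polynomial length $t$.

Put $m=\kappa t$, and view a word of length $m$ as $t$ blocks of length $\kappa$. An automaton with $O(m)$ states can execute the $j$th instruction using the required bit of the $j$th block. Its output $A(w)\in\{0,1\}$ satisfies $A(x^t)=F_s(x)$.

For $1\le j\le m-\kappa$, let $e_j(w)=\mathbf 1[w_j\ne w_{j+\kappa}]$. Call a word of length $m$ *irregular* if some $e_j(w)=1$, that is, if it is not of the form $x^t$. Define
$$U_a(w)=\sum_je_j(w)\,2^{j(m+1)}\Big(2^m+\sum_{i=1}^mw_i2^{i-1}\Big),\qquad U_b(w)=\sum_je_j(w).$$
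Let $f_a=A+2U_a$ and $f_b=A+2U_b$ on words of length $m$, and let both vanish on other words. Each is a linear combination of polynomially many automata with $O(m)$ states, so each has polynomial rank.

For (a), use the preorder induced by $f_a$. Its number of classes has polynomial logarithm. The function $U_a$ is positive and injective on irregular words, because any nonzero digit of $U_a(w)$ in base $2^{m+1}$ determines $w$. A comparison between an irregular word and any different word is therefore decided by $U_a$ alone.

For (b), start from $f_b$, which takes $O(m)$ values, and merge $2j$ with $2j+1$ for every $j\ge1$. A comparison involving an irregular word is then decided by $U_b$ alone.

In both cases, every remaining word either has length other than $m$ and value $0$, or is some $x^t$ and has value $F_s(x)$. All preference queries can therefore be answered with an oracle for $F_s$.

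Suppose a learner as in the theorem succeeds with probability at least $2/3$. Given an oracle $F$, run the learner for its polynomial time bound, answering preference queries as above. Test every submitted or final hypothesis on the pairs $(x^t,\varepsilon)$ for $\kappa$ fresh uniform strings $x$. If it compares all of them correctly, stop and output "pseudorandom". Otherwise return a failed pair as the counterexample. If the learner halts or runs out of time without passing a test, output "random".

When $F=F_s$, every answer given is valid, and a correct hypothesis passes the test. We therefore output "pseudorandom" with probability at least $2/3$.

When $F$ is uniformly random, the strings in each test are distinct and previously unqueried, except with negligible probability. Each test then passes with probability at most $2^{-\kappa}$. There are polynomially many tests, so we output "pseudorandom" with negligible probability. This contradicts pseudorandomness. ∎
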